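\documentclass[10pt,aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{result}{Result}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\WW}{\mathbb{W}}

\begin{document}
\title{Delayed feedback control with thermal noise:\\ an exact steady state and a threshold for moving the wrong way}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An active particle can be steered by adapting a laser intensity to its displacement over one delay time $\delta$. We ask where the particle goes when thermal noise makes up much of that displacement. We first find the exact steady state of an overdamped Brownian particle under any force of at most linear growth that is a gradient in the displacement. For every delay and noise strength, the displacement has an explicit Boltzmann-type distribution, whenever this is normalizable, and the path over one delay is a Brownian bridge. This gives the steering velocity for every bounded intensity law, with an error of order $\delta/\tau_R$ as the rotational relaxation time $\tau_R$ grows. Two results follow in the limit of slow rotation. In a co-moving optical trap, every law that raises the intensity with the displacement drives the particle \emph{away} from its destination if $v^2\le 2dD_T\eta$. Here $v$ and $\eta$ are the motility and trap stiffness at full intensity, $D_T$ is the diffusion constant, and $d$ is the dimension of the orientation vector. The factor $2d$ is sharp. Without a trap, the fastest law is an on--off switch.
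\end{abstract}

\maketitle

\section{Introduction}

Feedback is now a standard way of guiding light-driven colloidal swimmers (see \cite{review} for a recent survey). In photon nudging, for example, propulsion is turned on whenever the particle happens to point at its target \cite{qian,haeufle}. Since the orientation of a small particle is hard to image, there is interest in controllers that use positions only \cite{kk,stutzer}. Khadem and Klapp \cite{kk} proposed to use the displacement
\[
\Delta(t)=x(t)-x(t-\delta)
\]
over a delay time $\delta$. An optical trap follows the particle with this delay, and its intensity is raised when $\Delta$ points towards the destination. A small-delay coarse-graining in the manner of Ref.~\cite{mijalkov} predicts forward motion, as do their simulations, which omit translational noise.

For sub-micron particles, however, much of $\Delta$ is thermal noise. Moreover, the laser has two effects: it propels the particle, and it pulls the particle back to its earlier position. A forward thermal kick strengthens both. In the present paper we ask which effect wins, and which intensity law one should use.

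These questions concern a nonlinear stochastic delay equation. Exact steady states are available for linear equations \cite{km}, and for a class in which the noise is matched to the feedback by a fluctuation--dissipation relation \cite{equil}. Otherwise one generally faces an infinite Fokker--Planck hierarchy \cite{loos}. Nonlinear forces depending on $\Delta$ have accordingly been studied by simulation and approximation \cite{kopp1,kopp2,wang}, and in Ref.~\cite{kopp2} an exact formula for the mean heat rate was considered unattainable.

We show that the steady state can be written down exactly whenever the force is a gradient in the displacement and grows at most linearly. Two earlier lines of work come close. For a phase oscillator with sinusoidal feedback, D'Huys, J\"ungling and Kinzel \cite{dhuys} obtained a Boltzmann distribution for $\Delta$ from an approximate reduction to an equation without delay, an idea also used in laser physics \cite{mork}. For a walk with steps $\pm1$ biased by its last $N$ steps, Pinsky \cite{pinsky} found the invariant measure exactly, by noting that it depends only on the sum of those steps (see also \cite{usatenko}). In one dimension our formula is the continuum counterpart of his. We prove it in continuous time and in any dimension, from a time-reversal symmetry of the whole path.

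We then apply this solution to steering, for arbitrary bounded intensity laws and slow rotation. For optical trapping we find a sharp motility threshold below which every increasing law sends the particle backwards. This effect needs no imposed pattern of activity, unlike the delay-induced reversals of Refs.~\cite{rein,topfer}. For nudging without a trap, we show that the best function of $\Delta$ is a single step.

Section~\ref{model} defines the model. The steady state is derived in section~\ref{steady}, and is applied to optical trapping in section~\ref{trap} and to photon nudging in section~\ref{nudge}. Section~\ref{summary} gives a summary.

\section{System and model}
\label{model}

The destination lies at a large distance $L$ along the positive $x$-axis. In the set-up of Ref.~\cite{kk} the transverse coordinate does not act back on $x$, so it suffices to study
\begin{equation}
\dot x(t)=I(\Delta(t))\,\big[v\,c(t)-\eta\,\Delta(t)\big]+\sqrt{2D_T}\,\xi(t).
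\label{phys}
\end{equation}
Here $\xi$ is unit white noise and $D_T>0$. The constants $v\ge0$ and $\eta\ge0$ are the motility and the trap stiffness (divided by the friction) at full laser power. The \emph{intensity law} $I$ is any Borel function with values in $[0,1]$. The choice of Ref.~\cite{kk}, restricted to the available power, is the ramp
\begin{equation}
I(\Delta)=I_0(1+\beta\Delta)\ \text{ cut off at $0$ and $1$},\qquad v_0=I_0v,\quad \eta_0=I_0\eta,
\label{ramp}
\end{equation}
with $0<I_0<1$ and $\beta>0$.

The variable $c$ is the $x$-component of the orientation $\mathbf e$, which diffuses on the unit sphere in $d=2$ or $3$ dimensions, independently of $\xi$. In its stationary state,
\begin{equation}
\langle \mathbf e(t)\,|\,\mathbf e(0)\rangle=e^{-|t|/\tau_R}\,\mathbf e(0).
\label{rot}
\end{equation}
We write $\rho$ for the stationary distribution of $c$. It is symmetric and has variance $1/d$.

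We measure time in units of $\delta$ and length in units of $\sqrt{2D_T\delta}$, and call the rescaled displacement $z_t=x_t-x_{t-1}$. With a standard Brownian motion $W$, eqn.~(\ref{phys}) becomes
\begin{equation}
dx_t=I(z_t)(\lambda c_t-\kappa z_t)\,dt+dW_t,\qquad
\lambda=v\sqrt{\frac{\delta}{2D_T}},\quad \kappa=\eta\delta .
\label{scaled}
\end{equation}
We also set $\epsilon=\delta/\tau_R$. The controller's memory is the \emph{window}
\[
w_t(s)=x_{t-1+s}-x_{t-1},\qquad 0\le s\le1 .
\]
This is a continuous path from $0$ to $z_t$. For a free Brownian particle its distribution is the Wiener measure $\WW$.

We use two standard theorems.

(G) Suppose that $dx=f\,dt+dW$, where the drift is a measurable function of time and position with at most linear growth. Then a solution exists and is unique in law. Its law on a finite interval has the positive density $\exp(\int f\cdot dx-\frac12\int|f|^2dt)$ relative to Brownian motion. This is Girsanov's theorem with the Bene\v s condition \cite[Secs.~3.5 and 5.3]{ks}. We apply it on successive unit intervals, on each of which the history is given.

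(D) Suppose that a Markov chain on a Polish space has mutually equivalent transition probabilities and has a stationary distribution. Then this distribution is unique and ergodic, and it is approached in total variation from every initial state. This is Doob's theorem \cite{doob}. After one step the law of the chain is equivalent to the stationary one. Time averages of integrable functions therefore converge almost surely from every initial state.

\section{Delayed feedback control with thermal noise}

\subsection{Exact steady state}
\label{steady}

At fixed orientation, the drift in eqn.~(\ref{scaled}) depends on $z_t$ alone. We therefore begin with the general equation
\begin{equation}
dx_t=F(z_t)\,dt+dW_t,\qquad z_t=x_t-x_{t-1}\in\mathbb R^n .
\label{general}
\end{equation}
We assume that $F$ is Borel, that $|F(z)|\le C(1+|z|)$, and that $F=\nabla A$ almost everywhere for a locally Lipschitz function $A$. For $n=1$ the last condition is automatic. The window is then a Markov process. Our aim is to show that it preserves the measure
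\begin{equation}
\pi(dw)=e^{A(w(1))}\,\WW(dw).
\label{pi}
\end{equation}

\subsubsection{Time reversal}

Fix any $t_f>0$. Let $B$ be a free Brownian path on $[-1,t_f]$, considered up to an additive constant, and for the moment let $z_t=B_t-B_{t-1}$. By (G), the solution of eqn.~(\ref{general}) started from $\pi$ has the following weight relative to $B$:
\begin{equation}
M(B)=\exp\Big[A(z_0)+S(B)-\frac12\int_0^{t_f}|F(z_t)|^2dt\Big],\qquad
S(B)=\int_0^{t_f}F(z_t)\cdot dB_t .
\label{weight}
\end{equation}
Here $S$ is an It\^o integral. The path $\tilde B_t=-B_{t_f-1-t}$ consists of the same increments in the opposite order. It is again Brownian, and its displacement is $\tilde z_t=z_{t_f-t}$. We claim that, almost surely,
\begin{equation}
A(z_{t_f})-A(z_0)=S(B)-S(\tilde B).
\label{key}
\end{equation}

Suppose first that $A$ is smooth. Take a uniform partition $(t_k)$ of $[0,t_f]$. During step $k$, the increment $a_k=B_{t_{k+1}}-B_{t_k}$ enters the window and the increment $b_k=B_{t_{k+1}-1}-B_{t_k-1}$ leaves it. Thus $z_{t_k}+a_k=z_{t_{k+1}}+b_k$, and
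\begin{equation}
A(z_{t_{k+1}})-A(z_{t_k})=\big[A(z_{t_k}+a_k)-A(z_{t_k})\big]-\big[A(z_{t_{k+1}}+b_k)-A(z_{t_{k+1}})\big].
\label{split}
\end{equation}
The process $z$ is continuous and adapted to $B$. Taylor's formula, used as in the proof of It\^o's lemma, therefore shows that the sum of the first brackets converges in probability to
\[
S(B)+\frac12\int_0^{t_f}\nabla^2A(z_t)\,dt
\]
as the mesh tends to zero. For the second brackets we have
\[
z_{t_{k+1}}=\tilde z_{t_f-t_{k+1}},\qquad b_k=\tilde B_{t_f-t_k}-\tilde B_{t_f-t_{k+1}} .
\]
Their sum is thus the same sum formed with $\tilde B$, and it converges to $S(\tilde B)+\frac12\int_0^{t_f}\nabla^2A(\tilde z_t)\,dt$. The two Laplacian terms are equal, which gives eqn.~(\ref{key}).

For general $A$, we apply this to its mollifications. These converge pointwise to $A$, and their gradients converge to $F$ almost everywhere under a common linear bound. Since $z_t$ and $\tilde z_t$ are standard Gaussian, the It\^o isometry and dominated convergence show that both stochastic integrals converge in mean square. This proves eqn.~(\ref{key}).

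Equations~(\ref{weight}) and (\ref{key}) give
\begin{equation}
M(\tilde B)=M(B).
\label{sym}
\end{equation}
The path measure started from $\pi$ is therefore unchanged by $B\mapsto\tilde B$. In particular, the first window of $\tilde B$ has the measure $\pi$. This window is $s\mapsto w_{t_f}(1)-w_{t_f}(1-s)$. The map $w\mapsto w(1)-w(1-\cdot)$ is its own inverse and preserves both $\WW$ and the endpoint, so it preserves $\pi$. Hence $w_{t_f}$ has the measure $\pi$. This proves invariance, whether or not $\pi$ has finite mass.

By (G), the transition probabilities $P(w,\cdot)$ over one delay are all equivalent to $\WW$. If $\pi$ has finite mass, (D) applies to its normalization. Convergence extends to non-integer times because the total variation distance to a stationary law cannot increase.

If $\pi$ has infinite mass, there is no stationary distribution. Indeed, suppose that $\nu$ were one, and choose a set $E$ with $0<\pi(E)<\infty$. By (D), $P^j(w,E)\to\nu(E)>0$ for every $w$. Fatou's lemma then contradicts $\pi(E)=\int P^j(w,E)\,\pi(dw)$.

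Finally, $x_j-x_0=z_1+\dots+z_j$, so the ergodic theorem gives the velocity along integer times when $z$ is integrable. The weight in eqn.~(\ref{pi}) affects only the endpoint, so $\max|w|$ is then integrable too, and the motion between integer times is $o(j)$. We have proved the following.

\begin{result}
\label{r1}
Under the assumptions stated after eqn.~(\ref{general}), the window has a stationary distribution if and only if $Z=\int e^{A(z)-|z|^2/2}dz$ is finite. This distribution is then unique and is approached in total variation from every initial history. The displacement has the density
\begin{equation}
p(z)=Z^{-1}\exp\big[A(z)-|z|^2/2\big],
\label{p}
\end{equation}
and, given $z$, the window is a Brownian bridge from $0$ to $z$. The stationary process $z_t$ is time-reversible. If $p$ has a finite first moment, then $x_t/t\to\int z\,p(z)\,dz$ almost surely.
\end{result}

\subsubsection{Physical interpretation}

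Consider a feedback potential $U(\Delta)$ and a friction constant $\gamma=k_BT/D_T$. In physical units, eqn.~(\ref{p}) reads
\begin{equation}
p(\Delta)\propto\exp\Big[-\frac{|\Delta|^2}{4D_T\delta}-\frac{U(\Delta)}{2k_BT}\Big].
\label{boltz}
\end{equation}
This is the free propagator multiplied by a Boltzmann factor at \emph{twice} the bath temperature. For a sinusoidal force plus a constant, the exponent is of the parabola-plus-cosine form used in Ref.~\cite{dhuys}. That form is thus exact for the stationary distribution.

Thermodynamic averages now reduce to ordinary integrals. Let $U$ be smooth with bounded second derivatives, and let $p$ have a finite second moment. Converting the Stratonovich heat $-\nabla U\circ dx$ to It\^o form gives the mean heat rate
\begin{equation}
\langle\dot q\rangle=\frac1\gamma\int\big(|\nabla U|^2-k_BT\,\nabla^2U\big)\,p(\Delta)\,d\Delta .
\label{heat}
\end{equation}
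For a Gaussian $U$, this is the quantity simulated in Ref.~\cite{kopp2}. As a check, take $n=2$ and $U=-k|\Delta|^2/2$ with $k\delta<\gamma$. Equation~(\ref{heat}) gives $2D_Tk(\gamma+k\delta)/(\gamma-k\delta)$. This is the limit of equal coefficients in the linear formula, eqn.~(11) of Ref.~\cite{kopp2}.

\subsection{Optical trapping}
\label{trap}

\subsubsection{Coarse-grained velocity}

We return to eqn.~(\ref{scaled}). For a frozen value of $c$, Result~\ref{r1} gives a stationary distribution $\pi_c$ of the window, with endpoint density
\begin{equation}
p_c(z)=\frac1{Z_c}\exp\Big[-\frac{z^2}2+\lambda cJ(z)-\kappa K(z)\Big],\qquad
J(z)=\int_0^zI(s)\,ds,\quad K(z)=\int_0^zsI(s)\,ds .
\label{pc}
\end{equation}
Since $|J|\le|z|$ and $0\le K\le z^2/2$, we have
\begin{equation}
p_c(z)\le Ce^{\lambda|z|-z^2/2}.
\label{tail}
\end{equation}
From here on, $C$ denotes constants that depend only on $\lambda$ and $\kappa$. The bound (\ref{tail}) justifies all limits and differentiations under integrals over $z$ below. We define
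\begin{equation}
\mu_c=\int z\,p_c(z)\,dz,\qquad \bar u=\int\mu_c\,\rho(dc),\qquad \bar V=\bar u\,\sqrt{2D_T/\delta}.
\label{ubar}
\end{equation}
We now show, in four steps, that $\bar V$ is the velocity of a slowly rotating particle. In the first three steps the orientation path is given and arbitrary.

\emph{Step 1: the window stays bounded.} Write $|w|=\max w-\min w$ and take $x_0=0$. Put $k_t=\kappa I(z_t)$ and $N_t=W_t+\lambda\int_0^tI(z_s)c_s\,ds$. For $0\le t\le1$, variation of constants gives
\[
x_t=N_t+\int_0^tk_s\,e^{-\int_s^tk}\,(x_{s-1}-N_s)\,ds .
\]
The weights in the integral are nonnegative and have total mass at most $q=1-e^{-\kappa}<1$. The values $x_{s-1}$ lie in an interval of length $|w_0|$ that contains $0$. Hence
\begin{equation}
|w_1|\le q\,|w_0|+4\lambda+4\max_{0\le t\le1}|W_t| .
\label{lyap}
\end{equation}
In particular, $\langle|w_1|\rangle\le q|w_0|+C_1$ for a constant $C_1>0$.

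\emph{Step 2: the initial window is forgotten.} We follow the argument of Hairer and Mattingly \cite{hm}. Let $P$ be the transition kernel over one delay, and let $R=4C_1/(1-q)$. For $|w|\le R$, the drift along a free Brownian path $B$ from $0$ is bounded by $\lambda+\kappa(R+\max|B|)$. By (G), the logarithm of $dP(w,\cdot)/d\WW$ then has norm at most some constant $C_2$ in $L^1(\WW)$. This density is therefore at least $e^{-4C_2}$ on a set of Wiener measure at least $3/4$. Any two such transition probabilities thus share a mass of at least $\alpha=e^{-4C_2}/2$.

For signed measures, define $\|\nu\|=\int(1+\zeta|w|)\,|\nu|(dw)$ with $\zeta=\alpha/(2C_1)$. Writing $s=|w|+|w'|$, we obtain
\[
\|P(w,\cdot)-P(w',\cdot)\|\le
\begin{cases}
2-\alpha+\zeta qs,& s\le R,\\
2+\zeta(1+q)s/2,& s>R.
\end{cases}
\]
Both bounds are at most $r(2+\zeta s)$ for some $r=r(\lambda,\kappa)<1$. Integrating $w$ and $w'$ against the positive and negative parts of $\nu$ yields
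\begin{equation}
\|\nu P\|\le r\|\nu\|\qquad\text{for every $\nu$ of total mass zero.}
\label{contr}
\end{equation}

\emph{Step 3: response to a change of orientation.} Now let $P$ belong to a constant $c_0$, and let $P^h$ belong to the path $c_0+h_t$. Here $|h_t|\le2$, and $\|h\|_2$ denotes the $L^2$ norm over the unit interval. By (G), the density of $P^h(w,\cdot)$ relative to $P(w,\cdot)$ is $\mathcal E_1$, where
\[
\mathcal E_t=1+\int_0^t\mathcal E\,dG,\qquad G_t=\lambda\int_0^tI(z_s)h_s\,dW_s .
\]
We have $\langle\mathcal E_t^2\rangle\le e^{4\lambda^2}$. Two applications of the It\^o isometry give
\[
\langle(\mathcal E_t-1)^2\rangle\le C\|h\|_2^2,\qquad \langle(\mathcal E_1-1-G_1)^2\rangle\le C\|h\|_2^4 .
\]
Let $\mathcal L[h]$ be the signed kernel with density $G_1$ relative to $P$. It is linear in $h$ and has mass zero. The Cauchy--Schwarz inequality and eqn.~(\ref{lyap}) give the following bounds on the operator norms associated with $\|\cdot\|$:
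\begin{equation}
\|P^h-P\|+\|\mathcal L[h]\|\le C\|h\|_2,\qquad \|P^h-P-\mathcal L[h]\|\le C\|h\|_2^2 .
\label{resp}
\end{equation}

\emph{Step 4: average over the orientation.} Take a stationary orientation path on the whole time axis, and start the particle with a flat history in the remote past. By eqns.~(\ref{lyap}) and (\ref{contr}), the law of the window at time $-j$, given the orientation path, has a limit $\nu_j$ with $\|\nu_j\|\le C$.

Let $P$ belong to the present value $c_0$, and let $h_j$ be the restriction of $c_t-c_0$ to $[-j-1,-j]$. Then $\nu_j=\nu_{j+1}P^{h_j}$ and $\pi_{c_0}P=\pi_{c_0}$. Iterating gives
\begin{equation}
\nu_j-\pi_{c_0}=\sum_{i\ge j}\nu_{i+1}(P^{h_i}-P)P^{i-j},\qquad
\|\nu_j-\pi_{c_0}\|\le C\sum_{i\ge j}r^{i-j}\|h_i\|_2 .
\label{tele}
\end{equation}
For $j=0$, eqns.~(\ref{contr})--(\ref{tele}) imply
\begin{equation}
\Big\|\nu_0-\pi_{c_0}-\sum_{i\ge0}\pi_{c_0}\mathcal L[h_i]P^i\Big\|
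\le C\sum_{i\ge0}r^i\|h_i\|_2\big(\|h_i\|_2+\|\nu_{i+1}-\pi_{c_0}\|\big).
\label{second}
\end{equation}
By eqn.~(\ref{rot}), $\langle\|h_i\|_2^2\rangle\le2\epsilon(i+1)$. Together with eqn.~(\ref{tele}), this bounds the average of the right side by $C\epsilon$.

The sum on the left is linear in the $h_i$. Averaging it at fixed $\mathbf e(0)$ replaces $h_i$ by $(e^{-\epsilon|t|}-1)c_0$, whose modulus is at most $\epsilon(i+1)$. The average of this sum therefore also has norm at most $C\epsilon$. Since $|z|\le|w|$, the mean displacement $u=\langle z_0\rangle$ satisfies $|u-\bar u|\le C\epsilon$.

This construction gives a stationary distribution of the Markov chain formed by the window and the orientation at integer times. Its transition probabilities are equivalent to the product of $\WW$ and the uniform measure on the sphere, by (G) and the positivity of the rotational heat kernel. As in section~\ref{steady}, (D) now gives $x_t/t\to u$. In physical units we have the following.

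\begin{result}
\label{r2}
For every intensity law, $x(t)/t$ converges almost surely to a constant $V$ that does not depend on the initial condition, and
\[
|V-\bar V|\le C(\lambda,\kappa)\,\frac{\delta}{\tau_R}\sqrt{\frac{2D_T}{\delta}} .
\]
The constant is the same for all laws. If $v=0$, the orientation drops out and $V=\bar V$.
\end{result}

If $V>0$, the arrival time satisfies $\tau_{arr}/L\to1/V$ almost surely as $L\to\infty$. If $V<0$, the path is bounded above, and the probability of ever arriving tends to zero.

\subsubsection{Direction of motion}

We next determine the sign of $\bar V$ when $I$ is nondecreasing and not constant. Averages here refer to the joint distribution $\rho(dc)\,p_c(z)\,dz$. From $\int p_c'\,dz=0$ we get
\begin{equation}
\bar u=\langle z\rangle=\langle I(z)(\lambda c-\kappa z)\rangle .
\label{balance}
\end{equation}
Set $g(z)=\lambda\langle c\,|\,z\rangle-\kappa z$, the expected drift at full power when the displacement $z$ has been observed. Since $\langle g\rangle=-\kappa\bar u$, eqn.~(\ref{balance}) becomes
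\begin{equation}
\big(1+\kappa\langle I\rangle\big)\,\bar u=\Cov(I,g)=\tfrac12\big\langle[I(z)-I(z')][g(z)-g(z')]\big\rangle,
\label{cov}
\end{equation}
where $z'$ is an independent copy of $z$.

By eqn.~(\ref{pc}), the distribution of $c$ given $z$ is
\[
\sigma(dc)\propto e^{\lambda cJ(z)-\ln Z_c}\rho(dc).
\]
Hence $g$ is Lipschitz, and almost everywhere
\begin{equation}
g'(z)=\lambda^2I(z)\Var(c\,|\,z)-\kappa .
\label{gprime}
\end{equation}
If $\kappa=0$ and $\lambda>0$, then $g$ is nondecreasing and not constant. Since $z$ has a positive density, eqn.~(\ref{cov}) gives $\bar u>0$.

To include the trap, we show that for $\lambda>0$ every observation reduces the variance of the orientation:
\begin{equation}
\Var(c\,|\,z)<1/d\qquad\text{for all }z .
\label{var}
\end{equation}
Choose $k$ such that $\sigma_k(dc)\propto e^{kc}\rho(dc)$ has the same mean as $\sigma$. This is possible because these means cover $(-1,1)$. The second derivative of $\ln Z_c$ is $\lambda^2$ times the variance of $J$ under $p_c$, which is positive. Thus $\ln(d\sigma/d\sigma_k)$ is strictly concave. It is positive on some interval $(c_-,c_+)$ and negative outside the closure of that interval. The classical crossing argument \cite{karlin} now gives
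\[
\Var_\sigma(c)-\Var_{\sigma_k}(c)=\int(c-c_-)(c-c_+)\,d(\sigma-\sigma_k)<0 .
\]
Next, the product formula for Bessel functions \cite{watson} states that $\int e^{kc}\rho(dc)=\prod_m(1+k^2/j_m^2)$. Here $j_m$ are the positive zeros of the Bessel function of order $d/2-1$. Differentiating the logarithm twice, we find
\[
\Var_{\sigma_k}(c)=\sum_m\frac{2(j_m^2-k^2)}{(j_m^2+k^2)^2}\le\sum_m\frac2{j_m^2}=\Var_{\sigma_0}(c)=\frac1d .
\]
This proves eqn.~(\ref{var}).

Suppose now that $\kappa>0$ and $\lambda^2\le d\kappa$. By eqns.~(\ref{gprime}) and (\ref{var}), $g$ is strictly decreasing; for $\lambda=0$ this is immediate. Equation~(\ref{cov}) then gives $\bar u<0$. The delay cancels from the condition $\lambda^2\le d\kappa$, which reads $v^2\le2dD_T\eta$.

To see that the factor $2d$ is sharp, consider the ramp (\ref{ramp}). Put $b=\beta\sqrt{2D_T\delta}$, $\lambda_0=I_0\lambda$ and $\kappa_0=I_0\kappa$. Equation~(\ref{balance}) can be written as
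\begin{equation}
(1+\kappa_0)\,\bar u=\langle(I(z)-I_0)(\lambda c-\kappa z)\rangle .
\label{rampbal}
\end{equation}
As $b\to0$, the quotient $(I-I_0)/b$ tends to $I_0z$ and is bounded in modulus by $|z|$. The density $p_c$ tends to a Gaussian with mean $\lambda_0c/(1+\kappa_0)$ and variance $1/(1+\kappa_0)$. Therefore
\[
\frac{\bar u}{b}\to\frac{\lambda_0^2/d-\kappa_0(1+\kappa_0)}{(1+\kappa_0)^3},
\]
that is,
\begin{equation}
\bar V=\frac{\beta\delta}{(1+\eta_0\delta)^3}\Big[\frac{v_0^2}{d}-2D_T\eta_0(1+\eta_0\delta)\Big]+o(\beta).
\label{weak}
\end{equation}
Taking $I_0$ close to $1$ and then $\beta$ small proves the last part of the following statement.

\begin{result}
\label{r3}
Let $I$ be nondecreasing and not constant, and let $\delta>0$ be arbitrary. If $\eta=0$ and $v>0$, then $\bar V>0$. If $\eta>0$ and
\begin{equation}
v^2\le2d\,D_T\,\eta ,
\label{threshold}
\end{equation}
then $\bar V<0$. In both cases $V$ has the same sign once $\tau_R$ is large enough, depending on the law and the other parameters. If instead $v^2>2dD_T\eta(1+\eta\delta)$, some ramp has $\bar V>0$. Since $\delta$ can be small, the factor $2d$ in eqn.~(\ref{threshold}) cannot be increased.
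\end{result}

The backward motion has a simple origin. A trap centred on the earlier position acts as a brake, and an increasing law brakes forward fluctuations harder than backward ones. Below the threshold, propulsion cannot make up for this, however the increasing law is shaped. By the reflection $(x,c)\to(-x,-c)$, every nonincreasing, nonconstant law has $\bar V>0$ in that regime. A weak swimmer should thus be steered with the opposite rule.

The threshold lies in an accessible range. A sphere of radius $250\,$nm in water has $D_T\approx0.87\,\mu\mathrm m^2/\mathrm s$. A trap of stiffness $0.1\,\mathrm{pN}/\mu\mathrm m$ gives $\eta\approx21\,\mathrm s^{-1}$. For $d=3$ the threshold motility is then about $10\,\mu\mathrm m/\mathrm s$.

The same controller also transports a passive particle, for which Ref.~\cite{kk} expected that another mechanism would be needed. Take $v=0$, with $I=1$ for $\Delta>0$ and $I=0$ otherwise. Then eqn.~(\ref{pc}) consists of two half-Gaussians, and the exact velocity is
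\begin{equation}
V=-\sqrt{\frac{4D_T}{\pi\delta}}\,\Big(1-\frac1{\sqrt{1+\eta\delta}}\Big).
\end{equation}

\subsubsection{Role of rotational noise}

For the ramp, the reversal also appears at any fixed $\tau_R$ when the delay is small. Let $\delta\to0$ with all other physical parameters fixed. Then $\lambda$ and $b$ are $O(\delta^{1/2})$, while $\kappa$ and $\epsilon$ are $O(\delta)$. We now average in the true stationary state of Step~4. Averaging eqn.~(\ref{scaled}) shows that eqn.~(\ref{rampbal}) holds there with $u$ in place of $\bar u$.

Iterating eqn.~(\ref{lyap}) bounds $\langle z^4\rangle$ uniformly for small $\delta$. The cut-off in eqn.~(\ref{ramp}) acts only when $|bz|$ exceeds a positive constant, so $I-I_0=I_0bz+O(|bz|^3)$. Integrating eqn.~(\ref{scaled}) over one delay and using eqn.~(\ref{rot}) gives
\[
z_0=(W_0-W_{-1})+\lambda_0c_0+O(\delta)
\]
in root mean square, with the first term independent of $c_0$. Hence $\langle zc\rangle=\lambda_0/d+O(\delta)$ and $\langle z^2\rangle=1+O(\delta)$. Equation~(\ref{rampbal}) yields $u=b(\lambda_0^2/d-\kappa_0)+O(\delta^2)$, or
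\begin{equation}
V=\beta\delta\Big(\frac{v_0^2}{d}-2D_T\eta_0\Big)+O(\delta^{3/2}).
\label{small}
\end{equation}
The first term reproduces the arrival times $2L/(v_0^2\beta\delta)$ and $3L/(v_0^2\beta\delta)$ of Ref.~\cite{kk}. The second term is of the same order in $\delta$. It does not appear in that work, whose coarse-graining lets $v_0$ diverge at fixed $D_T\eta_0$ and whose simulations set $D_T=0$.

\subsection{Photon nudging: optimal control strategy}
\label{nudge}

Finally, we maximize $\bar V$ over all intensity laws, monotone or not, at fixed $v>0$ and $\delta$. Our main interest is the case $\eta=0$. This is photon nudging based on the component of the displacement towards a distant target.

A maximizer exists. Indeed, any sequence of laws has a weak-$*$ convergent subsequence in $L^\infty$. Along it $J$ and $K$ converge pointwise, so $\bar u$ converges by eqn.~(\ref{tail}).

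Define the positive function
\[
H_c(z)=\int_z^\infty(s-\mu_c)\,p_c(s)\,ds=\int_{-\infty}^z(\mu_c-s)\,p_c(s)\,ds .
\]
Vary $I$ in a bounded direction $\chi$. The derivative of $\mu_c$ is the covariance under $p_c$ of $z$ with $\int_0^z(\lambda c-\kappa s)\chi(s)\,ds$. After an integration by parts, the derivative of $\bar u$ is $\int\chi\,\Sigma\,dz$, where
\begin{equation}
\Sigma(z)=\int(\lambda c-\kappa z)\,H_c(z)\,\rho(dc).
\label{switch}
\end{equation}
Up to a null set, a maximizer therefore has $I=1$ where $\Sigma>0$ and $I=0$ where $\Sigma<0$. If $\eta>0$, the laser must consequently be on for $\Delta<-v/\eta$ and off for $\Delta>v/\eta$. In a trap, no nondecreasing law is optimal.

Now let $\kappa=0$. Constant laws give $\bar u=0$, so by Result~\ref{r3} a maximizer is not constant. We claim that $H_{c'}/H_c$ is strictly increasing in $z$ whenever $c'>c$. The ratio $p_{c'}/p_c\propto e^{\lambda(c'-c)J}$ is nondecreasing and not constant, so $\mu_{c'}>\mu_c$. For $z\ne\mu_c$ we have
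\[
(\ln H_c)'(z)=-\frac{\operatorname{sgn}(z-\mu_c)}{Q_c(z)},\qquad
Q_c(z)=\int\Big(1+\frac{|s-z|}{|z-\mu_c|}\Big)\frac{p_c(s)}{p_c(z)}\,ds .
\]
The integral runs over $s>z$ if $z>\mu_c$, and over $s<z$ if $z<\mu_c$. There are three cases.
\begin{itemize}
\item If $z>\mu_{c'}$, passing from $c$ to $c'$ strictly increases the first factor and does not decrease the second. Thus $Q_{c'}>Q_c$.
\item If $z<\mu_c$, it strictly decreases the first factor and does not increase the second. Thus $Q_{c'}<Q_c$.
\item If $\mu_c<z<\mu_{c'}$, then $(\ln H_{c'})'>0>(\ln H_c)'$.
\end{itemize}
In each case $(\ln H_{c'})'>(\ln H_c)'$, which proves the claim.

It follows that $cH_c/H_0$ is strictly increasing in $z$ for every $c\ne0$. So is $\Sigma/H_0$. The maximizer is therefore $0$ below some value $z=\theta$ and $1$ above it, and $\theta$ is finite because the law is not constant.

For any such step law, eqn.~(\ref{pc}) can be integrated. Write $a=\lambda c$, and let $\Phi$ be the standard normal distribution function. The probability that the laser is on, and the resulting velocity, are
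\begin{equation}
\Pi_c=\frac{e^{a^2/2-a\theta}\,\Phi(a-\theta)}{\Phi(\theta)+e^{a^2/2-a\theta}\,\Phi(a-\theta)},\qquad
\mu_c=a\,\Pi_c,\qquad \bar V=v\int c\,\Pi_c\,\rho(dc).
\label{step}
\end{equation}

We compare this with a controller that sees the true orientation. Its best velocity, reached by switching on exactly when $c>0$, is $V_*=v\int\max(c,0)\,\rho(dc)$. This equals $v/\pi$ for $d=2$ and $v/4$ for $d=3$. By eqn.~(\ref{balance}), every law has $\bar V\le V_*$.

For a lower bound, take $\theta=0$. If $a>0$, then
\[
a-\mu_c\le\frac{a}{1+e^{a^2/2}}\le\frac{a}{2+a^2/2}\le\frac12 .
\]
If $a<0$, then $-\mu_c\le\sqrt{2/\pi}$, because $p_c$ is proportional to $e^{-z^2/2}$ on $z<0$. Averaging over $c$, the loss in rescaled velocity is at most $\frac12(\frac12+\sqrt{2/\pi})<1/\sqrt2$. We arrive at the following.

\begin{result}
\label{r4}
Let $\eta=0$ and $v>0$. The maximum of $\bar V$ over all intensity laws is attained. Up to a null set, every maximizer is an on--off switch with a single finite threshold, and its velocity is given by eqn.~(\ref{step}). Moreover,
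\[
V_*-\sqrt{D_T/\delta}\ \le\ \max_I\bar V\ \le\ V_* .
\]
The lower bound is already met by switching at $\Delta=0$.
\end{result}

Because Result~\ref{r2} is uniform in the law, the same switch maximizes the true velocity $V$ up to an error that is $O(1/\tau_R)$ at fixed other parameters. In Ref.~\cite{kk} the laser is kept from going dark so that the displacement continues to reveal the orientation. With thermal noise this is unnecessary. Diffusion carries $\Delta$ across the threshold, the laser tests the orientation, and a favourable orientation tends to keep the laser on.

\section{Summary}
\label{summary}

We have solved the steady state of a Brownian particle under a gradient force, of at most linear growth, that depends on its displacement over one delay. The solution holds for every delay and noise strength, including states that carry a current. It follows from the invariance of the path weight when the order of the increments is reversed.

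For the steering scheme of Khadem and Klapp, this solution gives the velocity for every bounded intensity law in the limit of slow rotation. In a co-moving trap, all increasing laws drive the particle backwards when $v^2\le2dD_T\eta$. Without a trap they all drive it forwards. The best law is then a switch, and it approaches the performance of direct orientation monitoring when $\delta\gg D_T/v^2$.

Two restrictions remain. The statements about all increasing laws are proved for slow rotation, and we do not know whether the threshold (\ref{threshold}) holds for every $\tau_R$. Also, nudging rules that use the angle of the two-dimensional displacement generally give a non-gradient drift, so Result~\ref{r1} does not cover them. On the experimental side, eqn.~(\ref{boltz}) has no adjustable parameter and can be tested with a histogram of displacements in a calibrated feedback trap.

\end{document}
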